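\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of a Guaranteed Cost Condition for Discrete-Time
Linear Systems with Structured Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Massera, Terra and
Wolf, a sufficient condition for a static output-feedback controller to have
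guaranteed cost. As in their work, the uncertainty is norm-bounded, repeated
block diagonal and well posed, and it creates no feed-through from input to
measurement. The proof evaluates their dilated matrix inequality at one
vector, chosen so that the slack variable cancels. It uses no Schur complement,
projection lemma, lossless S-procedure or inverse of the slack variable. We
correct one misprinted sign in the statement, in agreement with the original
derivation. Exact examples show that this correction is needed, that the
non-strict condition alone does not give asymptotic stability, and that the
condition is not necessary.
\end{abstract}

\section{Introduction}

Guaranteed Cost Control (GCC), which goes back to \citet{chang}, seeks a
feedback law whose quadratic cost stays below a known bound for every plant in
an uncertain family. \citet{petersen} treated discrete-time systems with
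norm-bounded uncertainty. \citet{massera} considered repeated block diagonal
uncertainty that may also enter the measurement. Their main result, Theorem~4.6,
states that a Linear Matrix Inequality (LMI) with a linear equality constraint
suffices for a static output-feedback controller to have guaranteed cost.

That condition combines three earlier ideas. The first is dilation by a slack
variable, due to \citet{oliveira99}, in the three-block form of
\citet{apkarian}. The second is the use of scalings that commute with the
uncertainty \citep[see][]{packard93}. The third is an equality constraint that
makes the inequality linear in the gain, as in \citet{crusius}.

The original proof, the only one we know of, has two stages. Theorem~4.4 of
\citet{massera} relates guaranteed cost to an undilated inequality, through the
generalized S-procedure of \citet{iwasaki}. That inequality is then carried to
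the dilated one by two Schur complement steps, three congruences, the
Reciprocal Projection Lemma and an inversion of the slack variable. Sufficiency
needs only the easy directions of the results quoted there. Even so, the whole
chain must be run backwards, and the slack variable must be shown to be
invertible although the LMI is not strict. Another common route to dilated
conditions, used recently by \citet{wu} for robust $H_2$ synthesis, rests on the
bound $M^{-1}\succeq V^{-T}(V+V^T-M)V^{-1}$ and also inverts the slack
variable.

In this paper, we replace both stages by one evaluation of the quadratic form
of the LMI. The vector is built from the closed-loop signals, and the value of
the form is exactly the dissipation expression that bounds the cost. The
underlying devices are not new. Cancelling a slack variable with an annihilator
is the elementary half of the Projection Lemma \citep{gahinet}. It is applied to
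dilated LMIs by \citet{pipeleers}, and the proof of Theorem~1 of
\citet{sajjadi}, on a continuous-time bounded real inequality, is the closest
argument that we know. Reading such LMIs as quadratic forms in the system
signals follows \citet{oliveira01}. Our contribution is the vector that takes
this theorem directly from hypothesis to conclusion, together with examples
that delimit its statement.

Section~\ref{sec:problem} fixes the setting; Section~\ref{sec:prelim} contains
the two computations that we need; Section~\ref{sec:gcc} states and proves the
theorem; Section~\ref{sec:examples} gives the examples; and
Section~\ref{sec:conclusion} concludes.

All matrices are real. We write $\col(\cdot)$ for vertical stacking, $\otimes$
for the Kronecker product, $\star$ for a block determined by symmetry, and
$|x|_P^2=x^TPx$, with $|x|^2=x^Tx$.

\section{Problem statement}
\label{sec:problem}

In this section, we recall the setting of \citet{massera}. The plant is
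\begin{equation}
\begin{aligned}
x_{k+1}&=(A+\delta A(\Delta_k))x_k+(B^u+\delta B^u(\Delta_k))u_k,\\
y_k&=(C_y+\delta C_y(\Delta_k))x_k,
\end{aligned}
\label{eq:plant}
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$,
$y_k\in\mathbb R^{n_y}$, and
\begin{equation}
\begin{bmatrix}\delta A(\Delta)&\delta B^u(\Delta)\\
\delta C_y(\Delta)&0\end{bmatrix}
=\begin{bmatrix}B^w\\D_y^w\end{bmatrix}\bar\Delta
\begin{bmatrix}C_z&D_z^u\end{bmatrix},
\qquad \bar\Delta=\Delta(I-D_z^w\Delta)^{-1}.
\label{eq:lft}
\end{equation}
The uncertainty $\Delta_k\in\mathbb R^{n_p\times n_q}$ varies arbitrarily with
$k$ in the set
\begin{equation}
\mathbb D=\bigl\{\diag(I_{n_{r1}}\otimes\Delta_1,\dots,
I_{n_{rs}}\otimes\Delta_s)\;\big|\;
\Delta_i\in\mathbb R^{n_{pi}\times n_{qi}},\ \|\Delta_i\|_2\le1\bigr\}.
\end{equation}
The cost is
\begin{equation}
J(x_0)=\sum_{k=0}^\infty\bigl(x_k^TQx_k+2x_k^TNu_k+u_k^TRu_k\bigr)
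=\sum_{k=0}^\infty|C_cx_k+D_c^uu_k|^2,
\end{equation}
where $Q=C_c^TC_c$, $N=C_c^TD_c^u$ and $R=D_c^{uT}D_c^u\succ0$.

\begin{definition}[Guaranteed Cost Controller]
\label{def:gcc}
The controller $u_k=-Ky_k$ has guaranteed cost with matrix $P\succ0$ if, for
every $x_0$ and every sequence $\Delta_k\in\mathbb D$, the closed loop satisfies
\begin{equation}
|x_{k+1}|_P^2-|x_k|_P^2+|C_cx_k+D_c^uu_k|^2\le0\qquad(k\ge0)
\label{eq:decrease}
\end{equation}
and $J(x_0)\le x_0^TPx_0$.
\end{definition}

This is Definition~2.1 of \citet{massera}, with its matrix inequality written
as a quadratic form and the convention $u_k=-Ky_k$ used throughout. Such a
controller is called stabilizing there. Inequality \eqref{eq:decrease} always
gives Lyapunov stability, and Corollary~\ref{cor:stability} deals with
convergence.

Of their standing assumptions, the theorem needs only the two that give
\eqref{eq:lft} its meaning. Both are in force from now on.

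\begin{assumption}
\label{ass:wellposed}
The matrix $I-D_z^w\Delta$ is invertible for every $\Delta\in\mathbb D$, as is
the case when $\|D_z^w\|_2<1$.
\end{assumption}

\begin{assumption}
\label{ass:feed}
The product $D_y^w\bar\Delta D_z^u$ vanishes for every $\Delta\in\mathbb D$.
\end{assumption}

\section{Preliminary results}
\label{sec:prelim}

This section describes one step of the closed loop and records a matrix
identity.

\subsection{Closed-loop signals}

We collect the system data in
\begin{equation}
\mathcal A=\begin{bmatrix}C_z&D_z^w\\C_c&0\\A&B^w\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}D_z^u\\D_c^u\\B^u\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}C_y&D_y^w\end{bmatrix},\quad
F=\mathcal A-\mathcal BK\mathcal C.
\end{equation}
Given matrices $\Lambda_i\succ0$ of size $n_{ri}\times n_{ri}$, the scalings are
\begin{equation}
\Lambda_p=\diag(\Lambda_i\otimes I_{n_{pi}})_{i=1}^s,\qquad
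\Lambda_q=\diag(\Lambda_i\otimes I_{n_{qi}})_{i=1}^s.
\end{equation}

\begin{lemma}
\label{lem:signals}
Let $u$ and $x^+$ be the closed-loop input and next state at the state $x$
under $\Delta\in\mathbb D$, and let $e=C_cx+D_c^uu$. Then there are vectors $z$
and $w$ with
\begin{equation}
\col(z,e,x^+)=F\col(x,w),\qquad |w|_{\Lambda_p}^2\le|z|_{\Lambda_q}^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $z=(I-D_z^w\Delta)^{-1}(C_zx+D_z^uu)$ and $w=\Delta z$, so that
$z=C_zx+D_z^ww+D_z^uu$. By \eqref{eq:lft}, the plant equations read
$x^+=Ax+B^ww+B^uu$ and $y=\mathcal C\col(x,w)$. Substituting $u=-Ky$ gives the
equality. The inequality holds because
\[
\Lambda_q-\Delta^T\Lambda_p\Delta
=\diag\bigl(\Lambda_i\otimes(I-\Delta_i^T\Delta_i)\bigr)_{i=1}^s\succeq0.
\qedhere
\]
\end{proof}

\subsection{Cancellation of the slack variable}

\begin{lemma}
\label{lem:identity}
Let $H$, $V$ and $M=M^T$ be square matrices of one size, and let
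$T=\begin{bmatrix}I&I&I+H\end{bmatrix}$. Then
\begin{equation}
T\begin{bmatrix}-M&0&V\\\star&-M&HV+M\\\star&\star&-V-V^T\end{bmatrix}T^T
=HM+MH^T.
\end{equation}
\end{lemma}

\begin{proof}
The terms in $V$ are $\bigl(V+HV-(I+H)V\bigr)(I+H)^T=0$, and those in $V^T$ are
their transposes. What remains is $-2M+M(I+H)^T+(I+H)M$.
\end{proof}

\section{Guaranteed cost control under structured uncertainties}
\label{sec:gcc}

In this section, we prove the theorem and then derive its consequences for
stability.

\subsection{The dilated condition}

Let $m=n_q+n_c+n_x$ and $n=n_x+n_p$, so that $F$ is $m\times n$.

\begin{theorem}[{\citealp[Theorem~4.6]{massera}}, with misprints corrected]
\label{thm:main}
Let Assumptions~\ref{ass:wellposed} and~\ref{ass:feed} hold. Suppose that there
are $X\succ0$, $\Lambda_1,\dots,\Lambda_s\succ0$,
$V_a\in\mathbb R^{m\times m}$, $V_b\in\mathbb R^{m\times n}$,
$V_d\in\mathbb R^{n\times n}$, $\bar V\in\mathbb R^{n_y\times n_y}$ and
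$Y\in\mathbb R^{n_u\times n_y}$ such that $\bar V\mathcal C=\mathcal CV_d$,
$Y=K\bar V$ and
\begin{equation}
L=\begin{bmatrix}-M&0&V\\\star&-M&\bar N+M\\\star&\star&-V-V^T\end{bmatrix}
\preceq0,
\label{eq:lmi}
\end{equation}
where $M=\diag(\Lambda_q^{-1},I_{n_c},X,X,\Lambda_p^{-1})$ and
\begin{equation}
V=\begin{bmatrix}V_a&V_b\\0&V_d\end{bmatrix},\qquad
\bar N=\frac12\begin{bmatrix}
-V_a&2\mathcal AV_d-V_b-2\mathcal BY\mathcal C\\0&-V_d\end{bmatrix}.
\label{eq:blocks}
\end{equation}
Then $u_k=-Ky_k$ has guaranteed cost with matrix $P=X^{-1}$.
\end{theorem}

\begin{proof}
Since $Y\mathcal C=K\mathcal CV_d$, we have
\[
\bar N=HV,\qquad
H=\begin{bmatrix}-\frac12I_m&F\\0&-\frac12I_n\end{bmatrix}.
\]
Let $v=\col(z,e,x^+,x,w)$ be any vector with $\col(z,e,x^+)=F\col(x,w)$. Then
$2Hv=\col(z,e,x^+,-x,-w)$. Evaluate \eqref{eq:lmi} at $\zeta=T^TM^{-1}v$. By
Lemma~\ref{lem:identity},
\begin{equation}
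0\ge\zeta^TL\zeta=2v^TM^{-1}Hv
=|z|_{\Lambda_q}^2+|e|^2+|x^+|_P^2-|x|_P^2-|w|_{\Lambda_p}^2.
\label{eq:key}
\end{equation}
For the signals of Lemma~\ref{lem:signals} we have
$|z|_{\Lambda_q}^2\ge|w|_{\Lambda_p}^2$, and \eqref{eq:decrease} follows.
Summing \eqref{eq:decrease} over $k$ gives $J(x_0)\le x_0^TPx_0$.
\end{proof}

\begin{remark}[Relation to the printed statement]
\label{rem:misprints}
The blocks $V_a$, $V_b$ and $V_d$ group the original $V_{i,j}$ by the index sets
$\{1,2,3\}$ and $\{4,5\}$. The original asks for $\Lambda_i\succeq0$ and inverts
these matrices, which amounts to $\Lambda_i\succ0$. The misprints are as
follows.
\begin{enumerate}[label=(\roman*)]
\item The fifth block has size $n_p$, and in $M$ it is $\Lambda_p^{-1}$. The
subscript is printed as $q$.
\item The last block of $\mathcal A$ is $B^w$. It is printed as $B^u$.
\item The term $-V_b$ in \eqref{eq:blocks} is printed as $+V_b$.
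\end{enumerate}
All three corrections are forced by the original proof, which sets
$\bar N=MSV$ for a matrix $S$ with $MS=H$. With the sign in (iii) left as
printed, the statement is false (Section~\ref{sec:ex1}).
\end{remark}

\begin{remark}
The proof uses $V$ only through $\bar N=HV$. Hence \eqref{eq:lmi} with
$\bar N=HV$ gives guaranteed cost for any square $V$. The zero block and the
equality constraint serve only to make $HV$ linear in the unknowns.
\end{remark}

\subsection{Stability of the closed loop}

\begin{corollary}
\label{cor:stability}
Under the hypotheses of Theorem~\ref{thm:main}, the closed loop is Lyapunov
stable, uniformly over all sequences in $\mathbb D$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $L\prec0$ or $Q-NR^{-1}N^T\succ0$, it is uniformly exponentially
stable;
\item if $N=0$, it is asymptotically stable for each constant
$\Delta\in\mathbb D$ such that $(A+\delta A(\Delta),Q^{1/2})$ is observable.
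\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:decrease}, $|x_k|_P$ is nonincreasing, which is the first claim.

(i) If $L\preceq-\eta I$ with $\eta>0$, then
$\zeta^TL\zeta\le-\eta|Px|^2$ in \eqref{eq:key}, because $Px$ is a block of
$\zeta$. In the other case, use $|e|^2\ge x^T(Q-NR^{-1}N^T)x$. Either way,
$|x^+|_P^2\le(1-\varepsilon)|x|_P^2$ for some $\varepsilon\in(0,1)$ independent
of $x$ and $\Delta$.

(ii) For fixed $\Delta$, \eqref{eq:decrease} is a real symmetric matrix
inequality, so it extends to complex vectors. At a closed-loop eigenvector $x$
whose eigenvalue has modulus at least one, it gives $Q^{1/2}x=0$ and $u=0$. Then
$x$ is an unobservable eigenvector of $A+\delta A(\Delta)$, a contradiction.
\end{proof}

\section{Numerical examples}
\label{sec:examples}

This section gives three examples in exact arithmetic. The proof above does not
depend on them. Each satisfies all the standing assumptions of \citet{massera},
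including stabilizability and the observability of $(A+\delta A,Q^{1/2})$.

In the first two, $n_x=n_u=n_y=n_p=n_q=1$ and $B^u=C_y=1$, while $B^w$, $C_z$,
$D_z^u$, $D_z^w$ and $D_y^w$ vanish. We take $M=I$. Completing squares then
shows that \eqref{eq:lmi} is equivalent to
\[
\Gamma=(V-I)^T(V-I)+(\bar N+I)^T(\bar N+I)-I\preceq0.
\]

\subsection{Example 1: the sign must be corrected}
\label{sec:ex1}

Let $A=\frac{11}{10}$, $C_c=\col(\frac15,0)$, $D_c^u=\col(0,1)$ and $K=Y=0$, so
that $F^TF=\diag(\frac54,0)$. Choose $V_a=\frac32I$, $V_b=-\frac4{15}F$,
$V_d=\frac23I$ and $\bar V=\frac23$. With $+V_b$ in place of $-V_b$ in the
formula for $\bar N$,
\[
V-I=\begin{bmatrix}\frac12I&-\frac4{15}F\\[2pt]0&-\frac13I\end{bmatrix},\qquad
\bar N+I=\begin{bmatrix}\frac14I&\frac8{15}F\\[2pt]0&\frac23I\end{bmatrix},
\]
and $\Gamma=\diag\bigl(-\frac{11}{16}I,\ \frac{16}{45}F^TF-\frac49I\bigr)
\preceq0$. The condition with that sign is therefore met. However, the closed
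loop is $x_{k+1}=\frac{11}{10}x_k$, and its cost is infinite for $x_0\ne0$.

\subsection{Example 2: convergence needs a further hypothesis}

Let $A=2$ and $C_c=D_c^u=K=1$, so that $F^TF=\diag(1,0)$. Choose
$V_a=\frac23I$, $V_b=\frac49F$, $V_d=\frac23I$ and $\bar V=Y=\frac23$. With
$\bar N$ as in \eqref{eq:blocks},
\[
\Gamma=-\frac49\begin{bmatrix}I&-\frac13F\end{bmatrix}^T
\begin{bmatrix}I&-\frac13F\end{bmatrix}
-\frac49\diag(0,\ I-F^TF)\preceq0.
\]
Theorem~\ref{thm:main} applies, and the cost is in fact zero. The closed loop is
$x_{k+1}=x_k$. Thus asymptotic stability cannot be added to the conclusion of
the theorem.

\subsection{Example 3: the condition is not necessary}

Let $\Delta=\delta I_2$ with $\delta\in[-1,1]$, and let
\[
\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
A=\tfrac35I,\quad B^w=\tfrac35\Omega,\quad C_z=C_y=I,\quad
Q=\tfrac7{25}I,\quad R=1,
\]
with $B^u$, $D_z^u$, $D_z^w$, $D_y^w$ and $N$ equal to zero. Since
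$(A+\delta B^w)^T(A+\delta B^w)=\frac9{25}(1+\delta^2)I\preceq I-Q$, the gain
$K=0$ has guaranteed cost with $P=I$.

Suppose that the last expression in \eqref{eq:key} were nonpositive for all
$(x,w)$. Taking $w=-\Omega x$ gives $z=x$ and $x^+=\frac65x$, whence
\[
\tfrac{11}{25}|x|_P^2+|x|_{\Lambda_1}^2-|\Omega x|_{\Lambda_1}^2\le0.
\]
Adding this for the two coordinate vectors yields $\tr P\le0$, which is
impossible. So \eqref{eq:lmi} is infeasible.

The supposition just refuted, with $\Lambda_1\succeq0$ allowed, is statement
(iii) of Theorem~4.4 of \citet{massera}. The necessity asserted in that
auxiliary theorem therefore fails, although their main theorem is unaffected.
The cause is the gap between real and complex structured perturbations,
established for quadratic stability by \citet{packard90}.

\section{Conclusion}
\label{sec:conclusion}

We have proved the sufficient condition of Massera, Terra and Wolf, with its
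misprints corrected, from the single evaluation \eqref{eq:key}. The argument
covers the non-strict inequality, repeated rectangular blocks, time-varying
uncertainty and $D_y^w\ne0$, and it uses only that the uncertainty is well posed
and has no input-to-measurement feed-through. The examples show that neither
necessity nor asymptotic stability holds without further hypotheses.

\end{document}
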